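# Dimension-Free Retraining Probability for Exact Federated Unlearning with an Almost Linear-Time Quantizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact-Fun, by Xiong, Li, Li and Cai, quantizes the federated model in every round and retrains only when a deletion changes a quantized model. Its main theorem gives the retraining probability $1-(1-B/2\alpha)^d$ for a model shift $B<\alpha$, granularity $\alpha$ and dimension $d$. Rounding schemes with a dimension-free probability exist, but the known ones take time exponential in $d$. This paper constructs a seeded quantizer that runs in time $d^{1+o(1)}$, has the same worst-case error $\alpha/2$ per coordinate, and has retraining probability at most $8B/\alpha$ per round. The probability is optimal up to a constant factor, and the time up to a factor $d^{o(1)}$. The unlearned state is identical to the state produced by retraining with the same seeds.**

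***Index Terms*—federated learning, machine unlearning, randomized rounding, correlated sampling**

## I. Introduction

A client who withdraws data from a federated learning (FL) system expects the model to become what it would have been without that data. Retraining achieves this, but it involves every client again. Exact-Fun [1] tries to avoid that cost by rounding each aggregated model to the grid $\alpha\mathbf Z^d$. If a deletion leaves all rounded models unchanged, the stored training run remains valid.

The cost of this method depends on how often a rounded model changes. For a shift of at most $B<\alpha$, Theorem 2 of [1] gives the probability
$$1-\Big(1-\frac{B}{2\alpha}\Big)^d, \tag{1}$$
assuming that positions and shifts are uniform and independent across coordinates. This tends to one as the model grows.

Two alternatives need no such assumption. A randomly shifted grid [2] is fast, but its probability is of order $\sqrt d\,B/\alpha$. The rounding scheme of Kindler, O'Donnell, Rao and Wigderson [3] achieves $O(B/\alpha)$, but takes exponential time. Hopkins et al. [4] identify the lack of an efficient scheme of this kind as the obstacle to efficient, sample-optimal replicable estimation. *Can a quantizer be both fast and dimension-free?*

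We show that it can. The contributions are as follows.

- We construct a quantizer $q$ with $\|q(w)-w\|_\infty\le\alpha/2$ and $\Pr[q(w)\ne q(w')]\le8\|w-w'\|_2/\alpha$ for all $w,w'$. It can be evaluated in time $d\cdot2^{O(\sqrt{\log d})}$, up to precision factors. To our knowledge, no polynomial-time quantizer with this error was known to achieve even $O(d^{0.49})\|w-w'\|_2/\alpha$.
- We obtain an exact unlearning algorithm in which $8B/\alpha$ replaces (1), with no distributional assumption on the models.
- The quantization error is exactly unbiased. The geometric convergence bound of [1] therefore holds without a noise model, and its error term is three times smaller.

Section II reviews related work and Section III fixes notation. Section IV contains the algorithms and proofs. Section V compares the result with the baselines, and Section VI concludes.

## II. Related Works

Two approaches to exact unlearning are relevant here. The first makes the unlearned model equal to the retrained model. It includes the quantization methods [1], [2] and exact sufficient statistics for ridge regression [5]. This paper belongs to that line.

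The second makes the two models equal in distribution, by coupling noisy training runs [6], [7], [8]. Gaussian couplings are fast and dimension-free at a given noise level per coordinate. Over $T$ rounds their retraining probability grows like $\sqrt T$, whereas our bound grows like $T$. However, a coupling uses the old state to generate the new one. It does not give a quantizer, and its output cannot be checked by rerunning training with the original seeds.

Dimension-free rounding comes from the study of random partitions [9], [10]. The closest work is [3]. It assigns to each input a product of smooth one-dimensional distributions and samples from this product with shared randomness. We keep that idea, and the order $B/\alpha$ is due to [3]. Our contribution is to carry out the sampling in almost linear time.

Several ingredients are known. Sampling by shared Poisson processes appears in [11], and the use of the $(N+1)$-th largest priority as a threshold comes from priority sampling [12]. Merging weighted lists along a tree is the structure of divide-and-conquer sequential Monte Carlo [13]. We also use the collision bound for exponential races [14], triangular dither [15] and polynomial hashing [16].

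The new step is Lemma 3. It reduces any finitely supported distribution to $N$ atoms without bias, while increasing its expected Fisher information by a factor of only $1+O(1/\log^2N)$. A correction of the same form occurs for fronts with a cutoff [17].

## III. Preliminary

The clients hold disjoint datasets whose union $\mathcal D$ has $n$ records. The objective is $L(w)=\frac1n\sum_{z\in\mathcal D}l(w,z)$ on $\mathbf R^d$. The norm $\|\cdot\|$ is Euclidean. The following assumptions are used only where stated.

1) (Bounded gradient differences) $\|\nabla l(w,z)-\nabla l(w,z')\|\le2G$ for all $w,z,z'$.
2) (Smoothness) $\nabla L$ is $\mu$-Lipschitz.
3) (Strong convexity) $L$ is $\tau$-strongly convex, with minimizer $w^*$.

A family $(P_s)_{s\in[0,1]}$ of probability vectors is a *regular path* if all supports lie in one finite set and $s\mapsto\sqrt{P_s}$ is Lipschitz. Square roots are taken entrywise. The *energy* of the path is
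$$\mathcal E(P)=\int_0^1\Big\|\frac{d}{ds}\sqrt{P_s}\Big\|^2ds,$$
which is one quarter of its integrated Fisher information. A path of unit vectors is orthogonal to its derivative, so
$$\mathcal E(P\otimes P')=\mathcal E(P)+\mathcal E(P'). \tag{2}$$
Two applications of the Cauchy–Schwarz inequality give
$$\|P_0-P_1\|_1\le2\|\sqrt{P_0}-\sqrt{P_1}\|\le2\sqrt{\mathcal E(P)}. \tag{3}$$

We use two standard facts.

**Fact 1** (Poisson superposition [18]). *Merge independent Poisson processes whose rates $P(c)$ sum to one. Let $a_1<a_2<\cdots$ be the arrival times and $c_1,c_2,\dots$ their labels. The labels are i.i.d. with law $P$ and are independent of the times. For each $N$, the numbers $\log(a_{N+1}/a_i)$, $i\le N$, are distributed as $N$ independent $\mathrm{Exp}(1)$ variables in decreasing order.*

**Fact 2** (Chernoff bound). *If $Z$ is a sum of independent variables in $[0,M]$ and $0<\epsilon<1$, then $\Pr[Z<(1-\epsilon)\mathbb EZ]\le\exp(-\epsilon^2\mathbb EZ/2M)$.*

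## IV. Exact Federated Unlearning

### A. Problem Formulation

A learning algorithm $\mathscr A$ maps a dataset and a seed $\omega$ to a state, which consists of the model and its meta-data. A client asks to delete a set $\mathcal U$ of $m<n$ records.

**Definition 1.** *An unlearning algorithm $\mathscr A^u$ is seed-exact if, for all $\mathcal D$, $\mathcal U$ and $\omega$,*
$$\mathscr A^u(\mathscr A(\mathcal D;\omega),\mathcal U)=\mathscr A(\mathcal D\setminus\mathcal U;\omega).$$

For requests chosen independently of $\omega$, this implies the equality of distributions required in [1]. It also makes the state independent of the order of the requests.

### B. Quantization of Federated Learning

We first describe the quantizer with real arithmetic and infinite random tables. Lemma 5 removes both idealizations. Fix an integer $\Lambda\ge40$ and put
$$N=4^\Lambda,\qquad \kappa=1+100/\Lambda^2,\qquad H=\max\{1,\lceil\log_2d\rceil\}.$$
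The default choice is $\Lambda=\lceil40\sqrt H\rceil$, for which $N=2^{O(\sqrt{\log d})}$.

**One coordinate.** Write $x\in\mathbf R$ as $x=k+u$ with $k\in\mathbf Z$ and $|u|\le\frac12$. Define a distribution $p_x$ on $\mathbf Z$ by
$$p_x(k\pm1)=\tfrac12\big(\tfrac12\pm u\big)^2,\qquad p_x(k)=\tfrac34-u^2. \tag{4}$$
The two representations of a half-integer give the same distribution. It has mean $x$ and variance $1/4$, and its support lies within $3/2$ of $x$. The map $x\mapsto\sqrt{p_x}$ is continuous, and between half-integers
$$\Big\|\frac d{dx}\sqrt{p_x}\Big\|^2=1+\frac{u^2}{3/4-u^2}\le\frac32. \tag{5}$$

**Thinning.** A product of $d$ such distributions has up to $3^d$ atoms. We keep at most $N$ atoms at a time, with weights that vanish continuously when an atom leaves the list. Define
$$\phi(y)=\begin{cases}y,&0\le y\le\Lambda/2,\\ \Lambda-y,&\Lambda/2\le y\le\Lambda-2,\\ 2e^{-(y-\Lambda+2)/2},&y\ge\Lambda-2.\end{cases}$$
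Let $\psi(y)=e^{y/2}\phi(y)$ for $y\ge0$, and let $\psi(y)=0$ for $-\infty\le y<0$. The function $\psi$ is nondecreasing, and it is constant on $[\Lambda-2,\infty)$. For $y\ge0$,
$$\min\{y,1\}^2\le\psi(y)^2\le4e^{\Lambda-2}\le e^\Lambda. \tag{6}$$

Let $P$ be a finitely supported distribution on a countable set of labels. The seed assigns to each label $c$ an independent rate-one Poisson process $\Gamma_{c,1}<\Gamma_{c,2}<\cdots$. For $k\le N+1$, the pair $(c,k)$ has *priority* $\pi_{c,k}=P(c)/\Gamma_{c,k}$. Let $\pi^*>0$ be the $(N+1)$-th largest priority, and set
$$b_{c,k}=\psi\Big(\log\frac{\pi_{c,k}}{\pi^*}\Big),\qquad \mathrm{Thin}(P)(c)=\frac{\sum_kb_{c,k}^2}{\|b\|^2}. \tag{7}$$
If $b=0$, let $\mathrm{Thin}(P)$ be the point mass at the first label in the support of $P$. In all cases $\mathrm{Thin}(P)$ has at most $N$ atoms, each of which is an atom of $P$.

Fix a binary tree of height at most $H$ whose leaves are the $d$ coordinates. A label at a node is an integer vector indexed by the leaves below it. Each internal node has its own independent seed.

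**Algorithm 1** Tree quantizer $q(w)$

1. At leaf $j$, set $P_j=p_{3w_j/\alpha}$.
2. At each internal node $v$, with children $v_1,v_2$, set $P_v=\mathrm{Thin}(P_{v_1}\otimes P_{v_2})$.
3. Using a further table of independent $\mathrm{Exp}(1)$ variables $E_c$, choose the label $c$ that maximizes $P_{\rm root}(c)/E_c$.
4. Return $\alpha c/3$.

Each product in step 2 has at most $N^2$ atoms.

**Lemma 1.** *For every $w$, the chosen label has law $\bigotimes_jp_{3w_j/\alpha}$. Moreover,*
$$\|q(w)-w\|_\infty\le\frac\alpha2\ \text{ always},\qquad \mathbb Eq(w)=w,\qquad \mathbb E\|q(w)-w\|^2=\frac{\alpha^2d}{36}.$$

*Proof.* For each atom $c$ of $P$, the numbers $\Gamma_{c,k}/P(c)$ form a Poisson process of rate $P(c)$. In the notation of Fact 1, the $N+1$ largest priorities are $1/a_1,\dots,1/a_{N+1}$. Thus, almost surely,
$$\mathrm{Thin}(P)=\frac{\sum_{i\le N}\psi(y_i)^2\,\mathbf 1_{c_i}}{\sum_{i\le N}\psi(y_i)^2},\qquad y_i=\log\frac{a_{N+1}}{a_i}, \tag{8}$$
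where $\mathbf 1_c$ is the point mass at $c$. The labels are independent of the weights, so $\mathbb E\,\mathrm{Thin}(P)=P$.

The two subtrees of a node have independent seeds. By induction, $\mathbb EP_v$ is the product of the leaf distributions below $v$. Step 3 samples from $P_{\rm root}$, which proves the first claim. The others follow from (4) and the fact that thinning creates no new atoms. □

Training uses independent copies $q_1,\dots,q_T$ of this quantizer.

**Algorithm 2** Quantized federated learning

1. Fix $\hat w^0$ independently of the data.
2. For $t=0,\dots,T-1$, collect $g^t=\sum_{z\in\mathcal D}\nabla l(\hat w^t,z)$ from the clients. Set $w^{t+1}=\hat w^t-\eta g^t/n$ and $\hat w^{t+1}=q_{t+1}(w^{t+1})$.
3. Store $n$, the seeds, and all $g^t$ and $\hat w^t$. Return $\hat w^T$.

**Theorem 1.** *Under Assumptions 2 and 3, let $0<\eta<2/\mu$, $\gamma=\tau\eta(2-\mu\eta)$ and $C^0=L(\hat w^0)-L(w^*)$. Then*
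$$\mathbb E[L(\hat w^T)-L(w^*)]\le(1-\gamma)^TC^0+\frac{\mu\alpha^2d}{72\gamma}\big(1-(1-\gamma)^T\big).$$

*Proof.* We follow the descent argument of [1], with Lemma 1 in place of its noise model. Condition on $q_1,\dots,q_t$. Smoothness and Lemma 1 give
$$\mathbb EL(\hat w^{t+1})\le L(w^{t+1})+\frac{\mu\alpha^2d}{72}\le L(\hat w^t)-\eta\Big(1-\frac{\mu\eta}2\Big)\|\nabla L(\hat w^t)\|^2+\frac{\mu\alpha^2d}{72}.$$
Strong convexity gives $\|\nabla L(w)\|^2\ge2\tau(L(w)-L(w^*))$. Since $0<\gamma\le1$, iterating proves the claim. □

The corresponding bound in [1, Eq. (19)] has $24$ in place of $72$.

### C. Exact and Efficient Federated Unlearning

Unlearning uses the compare-and-retrain rule of [1], with the seeds held fixed.

**Algorithm 3** Unlearning a set $\mathcal U$

Replace the stored count by $n-m$. For $t=0,\dots,T-1$:

1. The requesting client sends $\sum_{z\in\mathcal U}\nabla l(\hat w^t,z)$, and the server subtracts it from $g^t$.
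2. The server computes $w^{u,t+1}=\hat w^t-\eta g^t/(n-m)$.
3. If $q_{t+1}(w^{u,t+1})\ne\hat w^{t+1}$, the server replaces $\hat w^{t+1}$ by the new value, reruns the later rounds on $\mathcal D\setminus\mathcal U$ with the stored seeds, and stops.

We bound the probability of a mismatch by following the energy up the tree. The first lemma controls the normalization in (8).

**Lemma 2.** *Let $Y_1,\dots,Y_N$ be independent $\mathrm{Exp}(1)$ variables, and let $X(y)=e^y[(\phi(y)+2\phi'(y))^2+4\phi'(y)^2]$. Then*
$$\mathbb E\,\frac{\sum_iX(Y_i)}{\sum_i\psi(Y_i)^2}\le\kappa.$$

*Proof.* Direct integration gives
$$A:=\mathbb E\psi(Y_1)^2=\int_0^\infty\phi^2=\frac{\Lambda^3}{12}+\frac43,\qquad \int_0^\infty\phi'^2=\Lambda-1,\qquad \int_0^\infty\phi\phi'=0.$$
Hence $\mathbb EX(Y_1)=A+8(\Lambda-1)\le A(1+96/\Lambda^2)$.

Let $Z=\sum_{i=2}^N\psi(Y_i)^2$. By symmetry and independence, the expectation in the lemma is at most
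$$N\,\mathbb EX(Y_1)\,\mathbb EZ^{-1}\le(1+96/\Lambda^2)\,NA\,\mathbb EZ^{-1}. \tag{9}$$
Let $F$ be the event $Z<(1-\Lambda^{-2})(N-1)A$. By (6), Fact 2 and $\Lambda\ge40$,
$$\Pr[F]\le\exp\Big(-\frac{(N-1)A}{2\Lambda^4e^\Lambda}\Big)\le\exp\Big(-\frac{(4/e)^\Lambda}{48\Lambda}\Big)\le e^{-6\Lambda}.$$
For $x>1$, (6) shows that $Z^{-2}>x$ forces $Y_i<x^{-1/4}$ for all $i\ge2$. This has probability at most $x^{-(N-1)/4}$, so $\mathbb EZ^{-2}\le2$. Applying Cauchy–Schwarz on $F$, we get
$$NA\,\mathbb EZ^{-1}\le\frac{N}{(N-1)(1-\Lambda^{-2})}+\sqrt2\cdot4^\Lambda\Lambda^3e^{-3\Lambda}\le1+\frac3{\Lambda^2}.$$
Substitute this into (9) and use $(1+96/\Lambda^2)(1+3/\Lambda^2)\le\kappa$. □

**Lemma 3.** *Let $(P_s)$ be a fixed regular path, and thin every $P_s$ with the same seed. Almost surely the resulting path is regular, and*
$$\mathbb E\,\mathcal E(\mathrm{Thin}(P))\le\kappa\,\mathcal E(P).$$

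*Proof.* (i) *Regularity.* Only finitely many priorities are ever nonzero, and each is Lipschitz in $s$. Their order statistic $\pi^*(s)$ is Lipschitz and positive, hence bounded away from zero. The map $x\mapsto\psi(\log x)$ is Lipschitz on $[0,\infty)$. Therefore the vector $b(s)$ in (7) is Lipschitz.

If $b(s)=0$, then the $N+1$ largest priorities are equal and positive. The positive priorities of a single label are distinct, so there is a tie between pairs $(c,k),(c',k'),(c'',k'')$ with three different labels. This means
$$\Big(\frac{\Gamma_{c',k'}}{\Gamma_{c,k}},\frac{\Gamma_{c'',k''}}{\Gamma_{c,k}}\Big)=\Big(\frac{P_s(c')}{P_s(c)},\frac{P_s(c'')}{P_s(c)}\Big).$$
The left side has a density in the plane. As $s$ ranges over $\{s:P_s(c)>0\}$, the right side traces a locally Lipschitz curve, which has area zero. There are finitely many triples, so almost surely $b(s)\ne0$ for all $s$.

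It follows that $b/\|b\|$ is Lipschitz. The vector $\sqrt{\mathrm{Thin}(P_s)}$ is obtained from $b/\|b\|$ by replacing each label's block of entries with its Euclidean norm. This operation is 1-Lipschitz. The thinned path is therefore regular, and its speed is at most that of $b/\|b\|$ almost everywhere.

(ii) *Speed.* Fix $s\in(0,1)$ at which $\sqrt{P_s}$ is differentiable. For each atom $c$ of $P_s$, put $S(c)=\frac d{ds}\log P_s(c)$. The derivative of $P_s(c)$ vanishes when $P_s(c)=0$. Hence
$$\sum_cP_s(c)S(c)=0,\qquad I:=\sum_cP_s(c)S(c)^2\le4\Big\|\frac d{ds}\sqrt{P_s}\Big\|^2. \tag{10}$$

Use the representation (8) at $s$, and write $S_i=S(c_i)$. Almost surely the positive priorities are distinct and $\phi$ is differentiable at every $y_i$. The pairs with the $N+1$ largest priorities then stay the same near $s$. Index the nonzero entries of $b$ by $i\le N$, and denote derivatives in $s$ by a dot. We have $\dot y_i=S_i-S_{N+1}$ and $b_i=e^{y_i/2}\phi(y_i)$, so
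$$\dot b_i+\tfrac12S_{N+1}b_i=e^{y_i/2}\Big[\big(\tfrac12\phi(y_i)+\phi'(y_i)\big)S_i-\phi'(y_i)S_{N+1}\Big]. \tag{11}$$

The derivative of $b/\|b\|$ is the component of $\dot b/\|b\|$ orthogonal to $b$. Its norm is thus at most $\|\dot b+\frac12S_{N+1}b\|/\|b\|$.

Condition on the arrival times, which determine $y_1,\dots,y_N$ and $\|b\|$. By Fact 1 and (10), the variables $S_1,\dots,S_{N+1}$ remain independent, with mean zero and variance $I$. The square of (11) therefore has conditional mean $IX(y_i)/4$. Fact 1 and Lemma 2 now give
$$\mathbb E\Big\|\frac d{ds}\frac b{\|b\|}\Big\|^2\le\frac I4\,\mathbb E\frac{\sum_iX(y_i)}{\sum_i\psi(y_i)^2}\le\kappa\Big\|\frac d{ds}\sqrt{P_s}\Big\|^2.$$
Integrating over $s$ with Tonelli's theorem proves the lemma. □

Although the tree has $d-1$ thinning steps, the energy of each coordinate passes through at most $H$ of them. This is what makes the next bound dimension-free.

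**Lemma 4.** *For all $w,w'\in\mathbf R^d$,*
$$\Pr[q(w)\ne q(w')]\le3\sqrt6\;e^{50H/\Lambda^2}\,\frac{\|w-w'\|}{\alpha}.$$
*For the default $\Lambda$, the right side is at most $8\|w-w'\|/\alpha$.*

*Proof.* Run steps 1 and 2 of Algorithm 1 on the inputs $(1-s)w+sw'$. By (5), leaf $j$ carries a regular path of energy at most $\frac{27}{2\alpha^2}(w_j-w_j')^2$.

At an internal node, condition on the seeds of its descendants and apply (2) and Lemma 3. The path at that node is almost surely regular, and
$$\mathbb E\mathcal E(P_v)\le\kappa\big(\mathbb E\mathcal E(P_{v_1})+\mathbb E\mathcal E(P_{v_2})\big).$$
By induction,
$$\mathbb E\mathcal E(P_{\rm root})\le\kappa^H\frac{27}{2\alpha^2}\|w-w'\|^2. \tag{12}$$

Now condition on the root distributions $P$ and $P'$ for $w$ and $w'$. A common atom $c$ wins step 3 in both runs with probability
$$\Big(\sum_{c'}\max\Big\{\frac{P(c')}{P(c)},\frac{P'(c')}{P'(c)}\Big\}\Big)^{-1}\ge\frac{\min\{P(c),P'(c)\}}{\sum_{c'}\max\{P(c'),P'(c')\}},$$
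as one sees by integrating over $E_c$. Put $\Delta=\frac12\|P-P'\|_1$ and sum over $c$. The outputs agree with probability at least $(1-\Delta)/(1+\Delta)\ge1-\|P-P'\|_1$.

By (3), Jensen's inequality and (12),
$$\Pr[q(w)\ne q(w')]\le2\sqrt{\mathbb E\mathcal E(P_{\rm root})}\le3\sqrt6\,\kappa^{H/2}\,\frac{\|w-w'\|}\alpha.$$
Finally, $\kappa^{H/2}\le e^{50H/\Lambda^2}$. For the default $\Lambda$ this is at most $e^{1/32}$, and $3\sqrt6\,e^{1/32}<8$. □

The next lemma shows that a short seed and finite precision suffice.

**Lemma 5.** *Suppose the coordinates of $3w/\alpha$ are $r$-bit fixed-point numbers, and let $0<\delta<1/2$. There is a quantizer $\tilde q$ whose seed length and worst-case number of bit operations are at most*
$$d\,N^5\,\mathrm{poly}\big(r,\log(dN/\delta)\big).$$
*It always satisfies $\|\tilde q(w)-w\|_\infty\le\alpha/2$. For any two inputs, the laws of $(\tilde q(w),\tilde q(w'))$ and $(q(w),q(w'))$ are within total variation distance $\delta$.*

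*Proof.* (i) *A good event.* Generate each Poisson increment and each $E_c$ as $-\log U$, with $U$ uniform on $(0,1)$. One run reads at most $2dN^3$ uniforms. Which uniforms are read at a step is determined by the seeds of earlier steps.

Put $\xi=\delta/(10dN^3)$. Call a run *good* if:

- every uniform it reads lies in $[\xi,1-\xi]$;
- $y_N\ge\xi$ at every internal node;
- in step 3, the largest value of $\log(P_{\rm root}(c)/E_c)$ exceeds all others by at least $\xi$.

By Fact 1, $y_N$ is exponential with rate $N$. To bound the last gap, extend each $E_c$ to a Poisson process. The gap is then at least $\log(a_2/a_1)$, which is $\mathrm{Exp}(1)$. So a run fails to be good with probability at most $(4dN^3+dN+1)\xi\le\delta/2$.

(ii) *Precision.* Compute the leaf supports exactly, and store all probabilities by their logarithms. Put $e_0=(\xi/100)^{H+1}$. Truncate the uniforms to $p=O(H\log(1/\xi))$ bits.

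On a good run, each partial derivative of $\log\Gamma_{c,k}$ or $\log E_c$ in a uniform is $O(\xi^{-2})$ between the true and truncated values. Each depends on at most $N+1\le1/\xi$ uniforms. These logarithms, and the leaf log-probabilities, can therefore be computed with error at most $e_0$.

Suppose both children of a node have the correct supports and log-probability errors at most $e$, where $e_0\le e\le\xi/100$. The log-priorities then have error at most $3e$. Order statistics are 1-Lipschitz in the maximum norm, so the $y_i$ have error at most $6e<\xi/2$. In particular, the correct $N$ pairs are kept.

On $[\xi/2,\infty)$ we have $|(\log\psi)'|\le3/\xi$. The logarithms of the numerator and denominator in (7) thus have error at most $36e/\xi$ each. Allowing for arithmetic rounding, the new log-probabilities have error at most $100e/\xi$. By induction the error at the root is at most $\xi/100$, and step 3 chooses the correct label.

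If the algorithm meets a truncated uniform outside $[\xi/2,1-\xi/2]$ or a computed $y_N<\xi/2$, it stops and outputs the nearest point of $(\alpha/3)\mathbf Z^d$. This never happens on a good run. Otherwise its label lies in the product of the leaf supports. Hence the error bound always holds, and each numerical operation costs $\mathrm{poly}(r,\log(dN/\delta))$. On two given inputs, both outputs agree with those of $q$ with probability at least $1-\delta$.

(iii) *Seeds.* At a node with $d_v$ leaves, a label has $O(d_vr)$ bits and needs $(N+1)p$ random bits. Take a binary field whose elements have $O(d_vr+Np)$ bits and are long enough to hold either string. The fields $\mathbf F_2[x]/(x^{2\cdot3^j}+x^{3^j}+1)$ provide an explicit choice [19].

Replace the node's table by a uniformly random polynomial of degree less than $2N^2$ over this field, evaluated at the label. Its values at any $2N^2$ distinct labels are independent and uniform. Do the same for step 3.

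Given the seeds of a node's descendants, two runs query a fixed set of at most $2N^2$ labels at that node. By induction up the tree, the replacement leaves the joint law of the two runs unchanged.

A run performs $O(N^4)$ field operations per node, each in time nearly linear in the element length [20]. It also performs $O(N^3\log N)$ numerical operations and comparisons per node. Since $\sum_vd_v\le dH$ over the internal nodes, the stated bounds follow. □

We can now state the main result. For every $t<T$, whether or not Algorithm 3 reaches that round, let $w^{u,t+1}$ be the gradient step on $\mathcal D\setminus\mathcal U$ from the originally stored model $\hat w^t$.

**Theorem 2.** *Use the default $\Lambda$. For any differentiable losses, the following hold.*

*(a) Algorithm 3 is seed-exact.*

*(b) Let $\mathcal D$ and $\mathcal U$ be chosen independently of the seeds. If $\|w^t-w^{u,t}\|\le B$, then*
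$$\Pr[q_t(w^{u,t})\ne\hat w^t]\le\frac{8B}\alpha. \tag{13}$$
*More generally, the probability of any retraining is at most $\frac8\alpha\sum_{t=1}^T\mathbb E\|w^t-w^{u,t}\|$.*

*(c) On $r$-bit inputs, each quantization can be performed with*
$$d\cdot2^{O(\sqrt{\log d})}\,\mathrm{poly}\big(r,\log(1/\delta)\big)$$
*bit operations and seed bits. This adds at most $\delta$ per round to the probabilities in (b), and (a) still holds exactly.*

*Proof.* (a) Suppose $\hat w^t$ is the model that training on $\mathcal D\setminus\mathcal U$ produces in round $t$. This is true for $t=0$. After the subtraction, $g^t$ is the gradient sum of that run, so $q_{t+1}(w^{u,t+1})$ is its next model. If this equals the stored model, the induction continues. Otherwise Algorithm 3 executes the rest of that run. In both cases the entire final state agrees with that run.

(b) The pair $(w^t,w^{u,t})$ depends only on $q_1,\dots,q_{t-1}$ and is therefore independent of $q_t$. Condition on it and apply Lemma 4. A union bound over the rounds gives the second statement.

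(c) Apply Lemma 5 with $N=2^{O(\sqrt{\log d})}$. The proof of (a) needs only that each step is a deterministic function of its input and seed, and that gradient sums are exact. Sums of fixed-point gradients are exact. □

**Corollary 1.** *Under Assumptions 1–3, let $\rho\in(0,1)$, $\eta=1/\mu$ and $\alpha=16GmT/(\mu n\rho)$. With the quantizer of Algorithm 1, any fixed request of at most $m$ records causes retraining with probability at most $\rho$, and*
$$\mathbb E[L(\hat w^T)-L(w^*)]\le\Big(1-\frac\tau\mu\Big)^TC^0+\frac{4\,d\,G^2m^2T^2}{\tau n^2\rho^2}.$$

*Proof.* The full mean gradient minus the retained mean gradient equals $|\mathcal U|/n$ times the difference between the deleted and retained mean gradients. By Assumption 1 we may take $B=2\eta Gm/n$, and then $8BT/\alpha=\rho$. Apply Theorem 2(b), and Theorem 1 with $\gamma=\tau/\mu$. □

**Remark.** After each request, the state is that of a fresh run on the remaining data. Theorem 2 therefore applies to every request in a sequence fixed in advance. The identity in part (a) also holds for requests that depend on the published models, but the probability bound is not claimed for them.

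## V. Comparison with the Baselines

The comparison is analytical, and no experiments are reported. A standard chaining argument shows that (13) has the optimal order, and that quantizing blocks independently cannot reach it.

**Proposition 1.** *Suppose a quantizer has error at most $\alpha/2$ in each coordinate and acts separately on $J\ge1$ blocks of coordinates, with independent seeds. Then some two inputs at distance $B$ receive different outputs with probability at least*
$$\frac{\sqrt J\,B}{\alpha+\sqrt J\,B}.$$

*Proof.* Put $\beta=B/\sqrt J$ and $k=\lfloor\alpha/\beta\rfloor+1$. In one block, take $k$ steps of length $\beta$ along a coordinate axis. The endpoints are more than $\alpha$ apart, so their outputs differ. Some step therefore changes the output with probability at least $1/k\ge\beta/(\alpha+\beta)$.

Combine one such step from each block. The two resulting inputs are at distance $B$. By independence, their outputs agree with probability at most $(1+\beta/\alpha)^{-J}\le(1+J\beta/\alpha)^{-1}$. □

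The case $J=1$ covers every quantizer with this error bound. Thus (13) is optimal within a factor of $16$ for $B\le\alpha$. Table I lists the rates for small $B/\alpha$, omitting precision factors.

**TABLE I: Quantizers with error at most $\alpha/2$ per coordinate**

| Quantizer | Retraining probability per round | Time |
|---|---|---|
| Fixed grid [1] | Eq. (1) in its uniform model; $1$ in the worst case | $O(d)$ |
| Randomly shifted grid [2] | $\Theta(\sqrt d\,B/\alpha)$ | $O(d)$ |
| Scheme of [3] on blocks of size $\log d$ | $\Theta(\sqrt{d/\log d}\,B/\alpha)$ | $\mathrm{poly}(d)$ |
| Scheme of [3] | $\Theta(B/\alpha)$ | $2^{O(d)}$ |
| **Algorithm 1, fixed $\Lambda$** | at most $8d^{73/\Lambda^2}B/\alpha$ | $d\,\mathrm{polylog}\,d$ |
| **Algorithm 1, default $\Lambda$** | at most $8B/\alpha$ | $d^{1+o(1)}$ |

The row for fixed $\Lambda$ follows from Lemmas 4 and 5, using $H\le1+\log_2d$.

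The derivation of (1) lets every coordinate move by up to $B$. Under that reading, the Euclidean shift is at most $B\sqrt d$. Our bound is then $8\sqrt d\,B/\alpha$, against approximately $dB/(2\alpha)$, so the gain is still of order $\sqrt d$. Likewise, repeating Corollary 1 with a shifted grid gives an error term proportional to $d^2$ instead of $d$.

The quantizer also applies to replicable mean estimation [4]. Take $n\ge512d^2/(\varepsilon\rho)^2$ samples from a distribution with covariance at most the identity, and quantize their mean with $\alpha=\varepsilon/\sqrt d$. This adds Euclidean error at most $\varepsilon/2$. Two independent sample means are at expected distance at most $\sqrt{2d/n}$, so by Lemma 4 their outputs differ with probability at most $\rho/2$. The quadratic dependence on $d$, obtained in [4] through inefficient tilings, is thus attained with almost linear-time rounding.

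## VI. Conclusion & Future Work

Quantization-based exact unlearning can have a retraining probability of optimal order, independent of the dimension, with a quantizer that runs in almost linear time. The result is asymptotic: the list size $N=4^\Lambda$ used in the proof is far too large for practice.

Two questions remain open. The first is how well the method performs with short lists. The second is whether the overhead $2^{O(\sqrt{\log d})}$ can be made polylogarithmic while the probability stays $O(B/\alpha)$.
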